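# How Fast Do We Learn from Plausible Values?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the distribution of plausible values approaches the true ability distribution when the prior is wrong. For the usual logistic item response models, and for every ability density that meets a tail condition, the Kullback-Leibler divergence multiplied by the squared number of items converges to an explicit limit. The limit is zero only for the correct prior, and we characterize when it is finite. We also give a necessary and sufficient condition for convergence in arbitrary models, and compute the effect of adding one item. Contrary to a published statement, convergence need not be monotone, even in the Rasch model with normal distributions.

Key words: plausible values, item response theory, misspecified prior, Kullback-Leibler divergence, rate of convergence.

## 1. Introduction

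Large-scale assessments report *plausible values* (PVs; Mislevy, 1991), which are draws from each respondent's posterior distribution of ability. Consider an infinite sequence of items, each with finitely many response categories. Let $p_\theta(\mathbf x)$ be the probability that a known *item response theory* (IRT) model assigns to the response pattern $\mathbf x$ on the first $n$ items. Write $f$ for the true ability density, $g$ for the prior, and $p_u=\int p_\theta\,u(\theta)\,d\theta$ for any density $u$. The PV $\tilde\Theta$ of a person with ability $\theta$ has density $t\mapsto g(t)k_n(\theta,t)$, and the PV of a randomly chosen person has density $\tilde g_n$, where

$$
k_n(\theta,t)=\sum_{\mathbf x}\frac{p_\theta(\mathbf x)p_t(\mathbf x)}{p_g(\mathbf x)},\qquad \tilde g_n(\theta)=g(\theta)\int k_n(\theta,t)f(t)\,dt. \tag{1}
$$

We measure the error by the Kullback-Leibler (KL) divergence $\Delta_n=\Delta(f;\tilde g_n)=\int f\ln(f/\tilde g_n)$.

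The Monotone Convergence Theorem of Marsman, Maris, Bechger, and Glas (2016, Theorem 4) states that $\Delta_n$ tends to zero monotonically if $\Delta(f;g)$ is finite and the posteriors are consistent. Its proof bounds $\Delta_n$ by the expected KL (EKL) divergence between posteriors and shows that this bound decreases to zero. The argument gives no rate, and the monotonicity it establishes is that of the bound.

The closest quantitative results come from panel data econometrics. Arellano and Bonhomme (2009) derived the bias, of order $1/n$, of the posterior mean of a smooth population average. Jochmans and Weidner (2019) derived the corresponding bias for the empirical distribution of noisy point estimates, assuming three bounded derivatives of $f$. Beyhum, Dhaene, Pakel, and Weidner (2026) obtained exponentially small bias for averages, under regularity conditions, by changing the estimator. For identical binary items, the map $f/g\mapsto\tilde g_n/g$ is a Bernstein-Durrmeyer operator (Berdysheva & Jetter, 2010), whose pointwise error is classical for a uniform weight and smooth functions (Derriennic, 1981). In psychometrics, asymptotic normality is known for the posterior of an individual (Chang & Stout, 1993; Cui & Xu, 2026). These results do not determine $\Delta_n$, which is sensitive to the zeros and the roughness of $f$ and to abilities beyond the reach of the test.

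Let $J(\theta)$ be the limiting information per item. Our main result is that

$$
\lim_{n\to\infty}n^2\Delta_n=Q:=\frac12\int\frac1f\left[\left\{\frac gJ\Big(\frac fg\Big)'\right\}'\right]^2 \tag{2}
$$

for every density $f$ such that $\int fJ^{-p}<\infty$ for some $p>2$. We assume neither smoothness nor positivity of $f$. The right-hand side is understood as follows.

**Definition.** Put $h=f/g$, $v=1/J$ and $D[u]=(gh'u)'$. Call $f$ *regular* if it has a continuously differentiable version whose derivative is locally absolutely continuous. For regular $f$, let $Q=\frac12\int D[v]^2/f$. For all other $f$, let $Q=\infty$.

For regular $f$, both $f'$ and $f''$ vanish almost everywhere (a.e.) on $\{f=0\}$. Quotients by powers of $f$ are set to zero on that set.

*Example 1.* Let $f$ be the standard normal density $\phi$, and let $g$ be $\mathcal N(\mu,1)$ with $\mu\neq0$. Then $gh'=-\mu f$, and integration by parts gives

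$$
Q=\frac{\mu^2}{2}\int(v^2+v'^2)\,\phi. \tag{3}
$$

For Rasch items of difficulty zero, $v=2+2\cosh\theta$, so $\Delta_n\sim2(1+2\sqrt e+e^2)\mu^2/n^2$. The EKL bound, by contrast, is at least of order $1/n$ (Section 4).

We first characterize convergence for arbitrary models. We then expand the distribution of a single PV and use the expansion to prove (2) and to find the effect of one more item. After that we turn to the implications, including the counterexample to monotonicity, and close with a discussion.

## 2. A Necessary and Sufficient Condition for Convergence

In this section the IRT model is arbitrary, and $f=0$ a.e. on $\{g=0\}$. Let $\Theta$ have density $g$, let $X_1,X_2,\ldots$ be its responses, and put $M_n=\mathbb E[h(\Theta)\mid X_1,\ldots,X_n]=p_f/p_g$. Theorem 1 and Lemma 1 of Marsman et al. (2016) state that, when $\Delta(f;g)<\infty$,

$$
\Delta_n\le \mathrm{EKL}_n=\Delta(f;g)-\mathbb E[M_n\ln M_n].
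$$

A standard martingale argument (cf. Barron, 1985) reduces their hypotheses to the minimum.

**Theorem 1.** *We have $\Delta_n\to0$ if and only if (i) $\Delta(f;g)<\infty$ and (ii) $h(\Theta)$ is almost surely equal to a function of $(X_1,X_2,\ldots)$.*

*Proof.* The martingale $M_n$ converges almost surely and in $L^1$ to $M_\infty=\mathbb E[h(\Theta)\mid X_1,X_2,\ldots]$. Under (ii), $M_\infty=h(\Theta)$. Fatou's lemma then gives $\liminf\mathbb E[M_n\ln M_n]\ge\Delta(f;g)$, so (i) and (ii) imply $\Delta_n\to0$.

Conversely, suppose $\Delta_n\to0$. By (1), $(\tilde g_n/g)(\Theta)=\mathbb E[M_n\mid\Theta]$. Since $M_n$ takes finitely many values, $\tilde g_n\le C_ng$ for some $C_n$. Hence $\Delta(f;g)\le\Delta_n+\ln C_n$, which gives (i). Pinsker's inequality gives $\mathbb E[M_\infty\mid\Theta]=h(\Theta)$, so each of $M_\infty$ and $h(\Theta)$ is a conditional expectation of the other. Jensen's inequality for the strictly convex function $\sqrt{1+x^2}$ must therefore hold with equality, which forces $M_\infty=h(\Theta)$. □

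Posterior consistency makes $\Theta$ itself a function of the responses. Only the ratio $f(\Theta)/g(\Theta)$ needs to be one.

## 3. The Error of a Single Plausible Value

From now on, responses are locally independent with smooth, positive category probabilities $P_{ix}(\theta)$. Item $i$ has information $j_i=\sum_xP_{ix}'^2/P_{ix}$, and the test has information $I_n=j_1+\dots+j_n$. The letters $c$ and $C$ denote positive constants that may change between occurrences and do not depend on $n$, $i$ or the ability. We take $n$ sufficiently large and assume the following.

- **(C1)** For $\theta<t$, the ratio $P_{ix}(t)/P_{ix}(\theta)$ is non-decreasing in $x$.
- **(C2)** For each $k\ge1$, $|P_{ix}^{(k)}|\le C_kP_{ix}$ and $\sum_x(P_{ix}^{(k)})^2/P_{ix}\le C_kj_i$.
- **(C3)** $I_n/n\to J$ pointwise, with $0<J(\theta)\le Ce^{-c|\theta|}$ and $nJ\le C(I_n+\ln n)$.
- **(C4)** The prior is positive and smooth, and each derivative of $\ln g$ is bounded in absolute value by a polynomial.

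These conditions cover the one- to four-parameter logistic models and the generalized partial credit model, with a normal prior or a finite normal mixture. Appendix 1 verifies this. It also derives from (C2) that

$$
j_i\le C,\qquad |j_i^{(k)}|\le C_kj_i, \tag{4}
$$

$$
\sum_x\sqrt{P_{ix}(\theta)P_{ix}(s)}\le\exp\{-j_i(\theta)(s-\theta)^2/32\}\qquad(|s-\theta|\le c). \tag{5}
$$

By (4) and the Arzelà-Ascoli theorem, $I_n/n\to J$ locally uniformly with all derivatives, and $|v'|\le Cv$. Thus $c\le v\le Ce^{C|\theta|}$, and $v$ changes by at most a constant factor on any unit interval.

Write $\gamma=g'/g$ and $\langle\theta\rangle=2+|\theta|$. Fix $\delta\in(0,1)$ and $K\ge1$ with $|\ln g|\le C\langle\theta\rangle^K$, and define

$$
R_n=\{\theta:nJ(\theta)\ge n^\delta\},\qquad \epsilon=I_n(\theta)^{-1/2},\qquad\lambda=(\ln n)^K.
$$

The set $R_n$ consists of the abilities that the test measures well. On $R_n$, (C3) gives

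$$
|\theta|\le C\ln n,\qquad cn^{-1/2}\le\epsilon\le C\sqrt{v(\theta)/n}\le Cn^{-\delta/2}. \tag{6}
$$

Consequently $\epsilon\lambda^C\to0$ and $g(\theta+\epsilon z)/g(\theta)\to1$, uniformly for $\theta\in R_n$ and $|z|\le\lambda$. Also, $e^{C\lambda-c\lambda^2}$ decays faster than every power of $n$. We abbreviate $O(\epsilon^k\langle\theta\rangle^C)$ to $O^*(\epsilon^k)$.

**Lemma 1.** *If $\theta\in R_n$ and $|t-\theta|\ge\epsilon\lambda$, then $k_n(\theta,t)\le e^{-c\lambda^2}$. In particular, $P_\theta(|\tilde\Theta-\theta|\ge\epsilon\lambda)\le e^{-c\lambda^2}$.*

*Proof.* Since $|\partial_\theta\ln p_\theta|\le Cn$, every density $u$ satisfies

$$
p_u(\mathbf x)\ge c\,p_\theta(\mathbf x)\int_{\theta-1/n}^{\theta+1/n}u\qquad\text{for all }\theta\in\mathbb R. \tag{7}
$$

Suppose $t\ge s=\theta+\epsilon\lambda$; the other side is symmetric. Applying (7) to $g$ at $\theta$ and at $s$ gives $p_g\ge e^{-C\lambda}\sqrt{p_\theta p_s}$. Hence

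$$
k_n(\theta,t)\le e^{C\lambda}\prod_{i\le n}\sum_xP_{ix}(t)\sqrt{P_{ix}(\theta)/P_{ix}(s)}.
$$

By (C1), the square root is non-increasing in $x$, and $X_i$ is stochastically larger under $t$ than under $s$. Replacing $t$ by $s$ can therefore only increase each factor. By (5), the resulting bound is at most $e^{C\lambda-\lambda^2/32}$. □

Call $I_n(\theta)^{-1}\sum_{i\le n}c_i(\theta)$ a *test average* if $c_i$ is determined by item $i$ and $|c_i|\le Cj_i$. A test average is bounded, and it changes by $O(\epsilon^2)$ when one item is added. Let $\omega$ be the $\mathcal N(0,2)$ density.

**Lemma 2.** *There is an integer $m$ such that, uniformly for $\theta\in R_n$ and $|z|\le\lambda$,*

$$
\epsilon\,g(\theta+\epsilon z)k_n(\theta,\theta+\epsilon z)=\omega(z)\sum_{r=0}^m\epsilon^rH_r(z)+O(n^{-7}). \tag{8}
$$

*Here $H_0=1$, and $H_r$ is a polynomial with the parity of $r$. Its coefficients are fixed polynomials in finitely many test averages and derivatives of $\ln g$ at $\theta$. Moreover, $\int z\,\omega H_1\,dz=\gamma-I_n'/I_n$.*

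The proof is in Appendix 2. We use the lemma in the following form.

**Lemma 3.** *For $\theta\in R_n$ there is a probability density $w$ on $[-\lambda,\lambda]$, with $\omega/2\le w\le2\omega$ there, that differs from the left side of (8) by $O(n^{-6})$. For each $k$, its $k$-th moment is $\sum_r\epsilon^r\int z^k\omega H_r+O(n^{-6})$, so that*

$$
\int zw=\epsilon(\gamma-I_n'/I_n)+O^*(\epsilon^3),\qquad\int z^2w=2+O^*(\epsilon^2). \tag{9}
$$

*For every density $f$,*

$$
\tilde g_n(\theta)=g(\theta)\int w(z)h(\theta+\epsilon z)\,dz+O(n^{-5}), \tag{10}
$$

$$
\tilde g_n(\theta)\ge c\int_{-1}^1f(\theta+\epsilon z)\,dz. \tag{11}
$$

*If $f$ also satisfies (C4) and $|\ln f|\le C\langle\theta\rangle^K$, the error in (10) is $O(n^{-5})f(\theta)$.*

*Proof.* By (6), the sum in (8) tends to one uniformly. Let $w$ be proportional to the main term of (8) on $[-\lambda,\lambda]$. By Lemmas 1 and 2, the normalizing constant is $1+O(n^{-6})$. This gives the statements about $w$, and (9) follows by parity.

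Split the integral in (1) at $|t-\theta|=\epsilon\lambda$. The error in (10) is then at most

$$
Cn^{-6}\int_{-\lambda}^\lambda f(\theta+\epsilon z)\,dz+g(\theta)e^{-c\lambda^2}.
$$

The integral is at most $1/\epsilon\le C\sqrt n$, and $g(\theta)\le e^{C\lambda}$. Under the additional hypothesis, the integral is at most $C\lambda f(\theta)$, and $f(\theta)\ge e^{-C\lambda}$. Finally, restricting (1) to $|t-\theta|\le\epsilon$ gives (11). □

## 4. The Exact Rate of Convergence

Let $\Psi(a,b)=a\ln(a/b)-a+b\ge0$ and $\Psi_n=\Psi(f,\tilde g_n)$, so that $\Delta_n=\int\Psi_n$. The lower bound needs no assumption on $f$.

**Theorem 2.** (Lower Bound Theorem) *For every density $f$, $\liminf n^2\Delta_n\ge Q$. If $f\ne g$, then also $\liminf n^2\Delta_n>0$.*

*Proof.* Let $\psi$ be smooth with $\psi'$ supported in some interval $[-a,a]$, and put $L\psi=(gv\psi')'/g$. Lemmas 1 and 3 and Taylor's formula give, uniformly for $|\theta|\le a+1$,

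$$
n\{\mathbb E_\theta\psi(\tilde\Theta)-\psi(\theta)\}=\frac n{I_n}\Big\{\psi''+\Big(\gamma-\frac{I_n'}{I_n}\Big)\psi'\Big\}+o(1)=L\psi+o(1).
$$

By (C1), the posterior is stochastically increasing in each response, so $\tilde\Theta$ is stochastically increasing in $\theta$. For $\theta>a+1$, the left side is therefore bounded in absolute value by $CnP_{a+1}(\tilde\Theta\le a)$, which tends to zero by Lemma 1. The case $\theta<-a-1$ is symmetric. Integrating against $f$, we obtain a version of the bias formula of Arellano and Bonhomme (2009):

$$
n\int\psi\,(\tilde g_n-f)\to\int fL\psi. \tag{12}
$$

The variational inequality $\Psi(a,b)\ge-ay+b(1-e^{-y})$ holds for all real $y$. Take $y=\psi/n$, integrate, and apply (12) to both $\psi$ and $\psi^2$. This yields

$$
Q_*:=\liminf n^2\Delta_n\ge\int fL\psi-\frac12\int f\psi^2. \tag{13}
$$

As $\psi$ varies, $gv\psi'$ ranges over all smooth functions with compact support. If $\int fL\psi=\int h(gv\psi')'$ always vanishes, then $h$ is constant and $f=g$. Otherwise, a small multiple of a suitable $\psi$ makes the right side of (13) positive.

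Now suppose $Q_*<\infty$. Optimizing (13) over multiples of $\psi$ gives $(\int fL\psi)^2\le2Q_*\int f\psi^2$. By the Riesz representation theorem, there is a function $s$ with $\int fs^2\le2Q_*$ and $\int fL\psi=\int fs\psi$ for all $\psi$. Thus $(gvh')'=fs$ in the sense of distributions. Since $fs$ is integrable and $gv$ is smooth and positive, $f$ is regular. Hence $Q=\frac12\int fs^2\le Q_*$. □

For the upper bound we use the tail condition

$$
\int fv^p<\infty\quad\text{for some }p>2. \tag{T}
$$

It holds, for instance, if $f$ has all exponential moments. By (C3), it implies $\int fv^{p'}\langle\theta\rangle^C<\infty$ for every $p'<p$ and every $C$.

The next lemma is a weighted form of an inequality of Lions and Villani (1995); see also Bobkov (2024).

**Lemma 4.** *Let $f$ be regular and satisfy (T). Then $Q<\infty$ if and only if $\int v^2f''^2/f<\infty$. In that case $q=f^{1/4}$ is locally absolutely continuous, $\int v^2q'^4<\infty$, and $\int v^2\langle\theta\rangle^Cf'^2/f<\infty$ for every $C$.*

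*Proof.* Since $D[v]=\{v(f'-\gamma f)\}'$, there is a $\nu\geq0$ such that

$$
|D[v]-vf''|\le Cv\langle\theta\rangle^{\nu}(|f'|+f). \tag{14}
$$

Assume that one of the two integrals is finite. Let $\zeta$ be smooth with compact support, $0\le\zeta\le1$ and $|\zeta'|\le1$. Put $\chi=\zeta\sqrt v$ and $F=f+\alpha$, where $\alpha>0$ is so small that $\alpha\int_{\operatorname{supp}\zeta}v^2\langle\theta\rangle^{4\nu}\le1$. Define

$$
X=\int\chi^4f'^4/F^3<\infty,\qquad Y=\int\chi^4f''^2/F.
$$

The constants below do not depend on $\zeta$ or $\alpha$. Integration by parts and Hölder's inequality give

$$
X=\frac32\int\frac{\chi^4f'^2f''}{F^2}+2\int\frac{\chi^3\chi'f'^3}{F^2}\le\frac32\sqrt{XY}+2X^{3/4}\Big(\int\chi'^4F\Big)^{1/4},
$$

and the last integral is at most $C$. By Cauchy-Schwarz, $\int\chi^4\langle\theta\rangle^{2\nu}f'^2/F\le C\sqrt X$. Together with (14), this shows that $Y\le C(1+\sqrt X)$ under either assumption. Therefore $X\le C(X^{1/2}+X^{3/4})$, and so $X\le C$.

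Let $\alpha\downarrow0$ and then $\zeta\uparrow1$. Since $F^{1/4}\to q$ uniformly, $q$ is locally absolutely continuous, and $256\int v^2q'^4=\int v^2f'^4/f^3<\infty$. Cauchy-Schwarz now gives the last assertion, and (14) gives the equivalence. □

**Theorem 3.** (Upper Bound Theorem) *If (T) holds and $Q<\infty$, then $n^2\Delta_n\to Q$.*

*Proof.* Choose $p'\in(2,p)$ and $\delta$ with $(1-\delta)p'>2$. Let $\mathcal Mu(\theta)$ be the supremum of the averages of $|u|$ over bounded intervals containing $\theta$. The Hardy-Littlewood theorem states that $\mathcal M$ is bounded on $L^r(\mathbb R)$ for $r>1$ (Stein, 1970, Chapter I). We have $gh'=f'-\gamma f$ and $gh''=f''-2\gamma f'+(\gamma^2-\gamma')f$. Lemma 4 therefore shows that

$$
U=\mathcal M(\sqrt v\,q')\in L^4,\qquad V=\mathcal M\Big(\frac{vgh''}{\sqrt f}\Big)+\frac{v\langle\theta\rangle^C|gh'|}{\sqrt f}\in L^2,
$$

where we fix the exponent $C$ sufficiently large. We control increments by the maximal function, a familiar device for Sobolev functions (e.g., Hajłasz, 1996). Integrating $q'$ gives

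$$
|q(\theta+y)-q(\theta)|\le C|y|U(\theta)/\sqrt{v(\theta)}\qquad(|y|\le1). \tag{15}
$$

*Step 1: an integrable bound on $R_n$.* Fix $\theta\in R_n$ with $U(\theta)$ and $V(\theta)$ finite. Functions without an argument are evaluated at $\theta$. By (6) and (15), $|q(\theta+\epsilon z)-q|\le\kappa|z|$ for $|z|\le\lambda$, where $\kappa=CU/\sqrt n>0$.

Suppose first that $q\ge2\kappa$. Then (11) gives $\tilde g_n\ge cf$, and $\sqrt{f(t)}\le(1+|z|)^2\sqrt f$ for $t$ between $\theta$ and $\theta+\epsilon z$. Taylor's formula and $\epsilon^2\le Cv/n$ give

$$
g\,|h(\theta+\epsilon z)-h-\epsilon zh'|\le C\epsilon|z|\,\Big|\int_\theta^{\theta+\epsilon z}|g(t)h''(t)|\,dt\Big|\le Cz^2(1+|z|)^2\frac{\sqrt f\,V}n .
$$

By (9), the linear term contributes $|\epsilon gh'\int zw|\le C\sqrt f\,V/n$. Hence (10) yields

$$
|\tilde g_n-f|\le C\sqrt f\,V/n+Cn^{-5}.
$$

For $b\ge ca$ we have $\Psi(a,b)\le C\min\{(b-a)^2/a,\ |b-a|\}$. Use the first bound when the first term of the last display is the larger, and the second bound otherwise. This gives $n^2\Psi_n\le CV^2+Cn^{-3}$.

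Suppose next that $q<2\kappa$. Then (10) gives $\tilde g_n\le C\kappa^4+Cn^{-5}$. Restricting (11) to $|z|\le q/(2\kappa)$ gives $\tilde g_n\ge cfq/\kappa$. Therefore

$$
\Psi_n\le\tilde g_n+q^4\ln^+(C\kappa/q)\le C\kappa^4+Cn^{-5},
$$

where the middle term is zero if $q=0$.

Since $|\theta|\le C\ln n$ on $R_n$, in both cases $n^2\Psi_n\le C(U^4+V^2+\langle\theta\rangle^{-2})$. This bound is integrable and does not depend on $n$.

*Step 2: the pointwise limit.* Every $\theta$ eventually belongs to $R_n$. At almost every $\theta$, both $h'$ and $q$ are differentiable. At such a point, (9), (10) and Taylor's formula give

$$
n(\tilde g_n-f)\to gv\{h''+(\gamma+v'/v)h'\}=D[v].
$$

If $f(\theta)>0$, it follows that $n^2\Psi_n\to D[v]^2/(2f)$. If $f(\theta)=0$, then $q'(\theta)=0$ and $f(\theta+y)=o(y^4)$, so (10) gives $\Psi_n=\tilde g_n=o(n^{-2})$. By dominated convergence, $n^2\int_{R_n}\Psi_n\to Q$.

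*Step 3: abilities outside $R_n$.* We use $\Psi_n\le\tilde g_n+f\ln^+(f/\tilde g_n)$. For any fixed $A$, Markov's inequality gives

$$
\int_{\{nJ<An^\delta\}}\langle\theta\rangle^Kf=O(n^{-(1-\delta)p'}). \tag{16}
$$

If $A$ is large enough and $nJ(\theta)\ge An^\delta$, then $[\theta-1,\theta+1]\subset R_n$. By Lemma 1, such a person has a PV outside $R_n$ with probability at most $e^{-c\lambda^2}$. Together with (16), this gives $\int_{R_n^c}\tilde g_n=O(n^{-(1-\delta)p'})$.

For the other term, apply (7) to $f$ and use $\sum_{\mathbf x}p_\theta^2/p_g\ge1$, followed by (15):

$$
\tilde g_n(\theta)=g\sum_{\mathbf x}\frac{p_\theta p_f}{p_g}\ge cg\int_{\theta-1/n}^{\theta+1/n}f(t)\,dt\ge cgf\min\{1/n,\ q/U\}.
$$

Since $\ln^+x\le x^4$, it follows that $f\ln^+(f/\tilde g_n)\le Cf(\langle\theta\rangle^K+\ln n)+U^4/n^4$. Using (16) again, we conclude that

$$
\int_{R_n^c}\Psi_n=O(n^{-(1-\delta)p'}\ln n+n^{-4})=o(n^{-2}). \tag{17}
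$$

□

Theorems 2 and 3 and Lemma 4 together give the main result.

**Theorem 4.** (Exact Rate Theorem) *Assume (C1)–(C4). For every density $f$ that satisfies (T),*

$$
\lim_{n\to\infty}n^2\,\Delta(f;\tilde g_n)=Q\in[0,\infty].
$$

*The limit is zero if and only if $f=g$. It is finite if and only if $f$ is regular and $\int f''^2/(fJ^2)<\infty$. Even without (T), no density $f\ne g$ has $\Delta_n=o(n^{-2})$ along any subsequence.*

The EKL bound cannot give this rate. In the notation of Section 2, the inequality $\Psi(a,b)\ge(\sqrt a-\sqrt b)^2$ implies

$$
\mathrm{EKL}_n=\mathbb E\,\Psi(h(\Theta),M_n)\ge\mathbb E\operatorname{Var}\big(\sqrt{h(\Theta)}\mid\mathbf X\big)=\tfrac12\,\mathbb E\Big(\sqrt{h(\Theta)}-\sqrt{h(\tilde\Theta)}\Big)^2.
$$

If $f\ne g$ is regular, restrict $\Theta$ to a compact interval on which $h>0$ and $h'\ne0$. Lemma 3 then shows that the right side is at least $c/n$.

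## 5. The Effect of One More Item

We can also compute the increments of $\Delta_n$ when $f$ is smooth. The hypothesis below holds for all finite normal mixtures.

**Theorem 5.** (Increment Theorem) *Assume (C1)–(C4). Suppose that $f$ also satisfies (C4) and has all exponential moments. Then*

$$
\Delta_n-\Delta_{n+1}=\frac{\Gamma(j_{n+1})+o(1)}{n^3},\qquad\Gamma(j)=\int\frac{D[v]\,D[jv^2]}f.
$$

*Proof.* Take $\delta=1/2$, and choose $K$ large enough for both $\ln f$ and $\ln g$. With $p'=10$, (17) gives $\int_{R_n^c}\Psi_n=O(n^{-4})$. Since $R_n\subset R_{n+1}$, the same argument gives $\int_{R_n^c}\Psi_{n+1}=O(n^{-4})$.

On $R_n$, expand $h(\theta+\epsilon z)/h(\theta)$ to fifth order in (10) and insert the moments from Lemma 3. Odd powers of $\epsilon$ vanish by parity. Using (9), we find

$$
r_n:=\tilde g_n/f=1+D[1/I_n]/f+\epsilon^4b_n+O^*(\epsilon^6),
$$

where $b_n$ is a fixed polynomial in test averages and derivatives of $\ln f$ and $\ln g$. Adding an item changes each test average by $O(\epsilon^2)$ and changes $\epsilon^4$ by $O(\epsilon^6)$. Hence

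$$
r_n-r_{n+1}=\frac1fD\Big[\frac{j_{n+1}}{I_nI_{n+1}}\Big]+O^*(\epsilon^6)=O^*(\epsilon^4).
$$

We have $\Psi_n=f(r_n-1-\ln r_n)$. Between $r_n$ and $r_{n+1}$, the derivative of $r-1-\ln r$ equals $D[1/I_n]/f+O^*(\epsilon^4)$, which is $O^*(\epsilon^2)$. The mean value theorem gives

$$
\Psi_n-\Psi_{n+1}=\frac1fD\Big[\frac1{I_n}\Big]D\Big[\frac{j_{n+1}}{I_nI_{n+1}}\Big]+f\,O^*(\epsilon^8).
$$

By (6), the last term integrates to $O(n^{-4})$ over $R_n$. The difference between $n^3$ times the first term and $D[v]D[j_{n+1}v^2]/f$ tends to zero pointwise. By (4) and (6), both are bounded in absolute value by the integrable function $Cfv^3\langle\theta\rangle^C$, the former on $R_n$ and the latter everywhere. Dominated convergence completes the proof. □

Thus $\Delta_n$ is eventually strictly decreasing if $\liminf\Gamma(j_n)>0$, and it increases infinitely often if $\liminf\Gamma(j_n)<0$. For identical items and $f\neq g$ the first case applies, because $\Gamma(J)=2Q>0$.

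## 6. Implications

### 6.1. Can an additional item do harm?

It can, however long the test already is. Let $\sigma(x)=1/(1+e^{-x})$. Consider Rasch items with success probability $\sigma(a(\theta-b))$, a common slope $a$, and difficulties $b$ drawn independently and uniformly from $[-B,B]$. Conditions (C1)–(C3) hold almost surely. An item of difficulty $b$ has information $j_{[b]}=a^2\sigma'(a(\theta-b))$, and averaging over $b$ gives

$$
J=\frac{a\tanh(aB)}{2B\,u_B},\qquad u_B(\theta)=1+\frac{\cosh(a\theta)}{\cosh(aB)}.
$$

*Example 2.* Let $a=4$ and $f=\phi$. For any $\beta>0$, let $g$ be normal with mean $6\beta/(1+\beta)$ and variance $1/(1+\beta)$. Then $gh'=\beta(\theta-6)f$, and $\Gamma(j_{[B]})$ is a positive multiple of

$$
\int\frac1f\,D[u_B]\,D\Big[\frac{e^{4\theta}u_B^2}{(1+e^{4(\theta-B)})^2}\Big].
$$

The integrand is bounded in absolute value by $Ce^{C|\theta|}\phi$, uniformly in $B$. As $B\to\infty$, the integral therefore converges to $\int D[1]D[e^{4\theta}]/f$. Since $(D[1]/f)'=-\beta(2\theta-6)$, integration by parts shows that this limit equals

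$$
\beta^2\int(2\theta-6)(\theta-6)e^{4\theta}\phi(\theta)\,d\theta=-2\beta^2e^8<0.
$$

Fix a large $B$. By continuity, $\Gamma(j_{[b]})\le-c$ for all $b$ in some interval of positive length ending at $B$. By Theorem 5, for almost every sequence of items, $\Delta_{n+1}>\Delta_n$ for a positive fraction of all test lengths $n$.

In this example the prior divergence is finite and, by Lemma 1, the posteriors are consistent. The monotonicity of $\Delta_n$ stated in Theorem 4 of Marsman et al. (2016) is therefore false, even for priors arbitrarily close to $f$. Their theorem on the monotonicity of the EKL divergence is unaffected.

*Example 3.* The increase can also be large. Take $f$ and $g$ from Example 1. To the first $n$ uniformly drawn items, append $\lfloor n/(2aB)\rfloor$ items of difficulty zero. After reordering, the longer tests are initial segments of a single sequence that satisfies (C1)–(C3). Their information divided by $n$ tends to $J^+=J+a\sigma'(a\theta)/(2B)$.

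Since $Q$ is quadratic in $v$, Theorem 4 shows that the ratio of the new divergence to the old one tends to the ratio of the values of (3) at $v=1/J^+$ and $v=1/J$. As $B\to\infty$, this ratio tends to $\int(u^2+u'^2)\phi$, where $u=1/(1+\sigma'(a\theta))$. Substituting $y=a\theta$ shows that $\int u'^2\phi\ge ca$ for $a\ge1$, with $c$ independent of $a$. Thus lengthening a test by an arbitrarily small percentage can multiply the divergence by an arbitrarily large factor.

### 6.2. How many items does a survey need?

Suppose that $N=N_n\to\infty$ persons are sampled independently and that each receives one PV. The condition $N=o(n^2)$ is familiar for particular statistics (e.g., Jochmans & Weidner, 2019). Because our result concerns KL divergence, it covers all statistics of the PVs at once.

**Corollary.** *Let $f\ne g$ satisfy (T), with $Q<\infty$. The total variation distance between the law of the $N$ PVs and the law of the $N$ true abilities tends to zero if and only if $N=o(n^2)$.*

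*Proof.* By Pinsker's inequality the distance is at most $\sqrt{N\Delta_n/2}$, which proves sufficiency.

Suppose that $N\ge cn^2$ along a subsequence. Choose $\psi$ as in the proof of Theorem 2, with $\int fL\psi>0$. Its variance under $f$ is positive, since otherwise $\psi'=\psi''=0$ a.e. on $\{f>0\}$. By (12), its variance under $\tilde g_n$ converges to that value, and its mean under $\tilde g_n$ exceeds $\int f\psi$ by at least $c/n$. Consider the event that the sample mean of $\psi$ exceeds $\int f\psi$. By the Lindeberg central limit theorem, its probability tends to $1/2$ for the abilities, while for the PVs its lower limit along the subsequence is above $1/2$. □

Omitted covariates can be treated in the same way. Suppose that persons fall into finitely many groups with proportions $\pi_s$, that the IRT model is the same in each, and that Theorem 4 applies to group $s$ with limit $Q_s$. The divergence between the joint laws of (group, ability) and (group, PV) is the weighted sum of the divergences within groups. Multiplied by $n^2$, it tends to $\sum_s\pi_sQ_s$, whether or not the prior distinguishes the groups. This quantifies the vanishing of the bias discussed by Schofield, Junker, Taylor, and Black (2015).

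### 6.3. What if the test has a ceiling?

Smoothness of $f$ does not suffice for the rate $n^{-2}$ if too many persons lie beyond the range of the items.

*Example 4.* Take Rasch items of difficulty zero and unit slope, a standard normal prior, and $f\propto(\cosh\theta)^{-\alpha}$ with $\alpha>0$. Direct differentiation gives

$$
\frac{D[v]}{fv}=1+(1-\alpha)(|\theta|-\alpha)+o(1)\qquad(|\theta|\to\infty).
$$

Since $v\sim e^{|\theta|}$, we have $Q<\infty$ exactly when $\alpha>2$, which is also when (T) holds. Theorems 2 and 4 show that $\Delta_n=O(n^{-2})$ if and only if $\alpha>2$.

## 7. Discussion

For regular ability distributions with sufficiently light tails and finite $Q$, a wrong prior costs $Q/n^2$ in KL divergence, to leading order. The prior determines the constant. Whether this rate is attained depends only on the ability distribution and the test, and no wrong prior satisfying (C4) gives a faster one. Convergence is eventually monotone for identical items and smooth, light-tailed $f$, but it can fail to be so when the items differ.

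The results have limits. The rate theorems concern a fixed prior, known item parameters and a single ability, and (C2) excludes the normal ogive model. When $Q=\infty$, we prove that convergence is slower than $n^{-2}$ without identifying its order. When (T) fails, we prove only the lower bound. Finally, Examples 2 and 3 use steep items spread over a wide range. They do not show that harmful items are common in operational surveys, although the sign of $\Gamma$ offers a way to examine this.

## Appendix 1: The regularity conditions

*Consequences of (C2).* Let $\rho_k=P^{(k)}_{iX_i}/P_{iX_i}$ and $\ell_i=\ln P_{iX_i}$, with expectations taken at $\theta$. Then $|\rho_k|\le C_k$, $\mathbb E\rho_k=0$ and $\mathbb E\rho_k^2\le C_kj_i$. Any monomial of degree at least two in the $\rho_k$ therefore has expected absolute value $O(j_i)$. Since $\ell_i^{(k)}$ equals $\rho_k$ plus a linear combination of such monomials,

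$$
|\ell_i^{(k)}|\le C_k,\qquad|\mathbb E\ell_i^{(k)}|+\mathbb E(\ell_i^{(k)})^2\le C_kj_i. \tag{18}
$$

Because $\rho_k'=\rho_{k+1}-\rho_k\rho_1$, each derivative of $j_i=\mathbb E\rho_1^2$ is the expectation of a linear combination of such monomials. This gives (4).

The vector $(\sqrt{P_{ix}})_x$ has a first derivative of length $\sqrt{j_i}/2$ and a second derivative of length at most $C\sqrt{j_i}$. For $|s-\theta|\le c$, its increment thus has length at least $|s-\theta|\sqrt{j_i(\theta)}/4$. The left side of (5) is one minus half the squared length of this increment, which proves (5).

*Logistic items.* Let $P=l+(u-l)\sigma(a(\theta-b))$, with $0\le l<u\le1$ and parameters in a compact set on which $a>0$. Condition (C1) holds because $P$ is increasing. We have $P'\le a\min(P,1-P)$ and $|P^{(k)}|\le C_kP'$. These give (C2) and $j\le2aP'\le Ce^{-c|\theta|}$.

*Partial credit items.* Let $P_x\propto\exp(ax\theta-b_x)$, with boundedly many categories and parameters in a compact set on which $a>0$. Condition (C1) is immediate. For $k\ge2$, $-\ell^{(k)}$ is the $k$-th cumulant of the bounded variable $aX$, and is therefore $O(j)$. Hence $|\rho_k|\le C_k(|\rho_1|+j)$, which gives (C2). All categories but one have probability $O(e^{-c|\theta|})$, so again $j\le Ce^{-c|\theta|}$.

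*Condition (C3).* It clearly holds when a finite set of such items is repeated cyclically. It also holds almost surely when the items are drawn independently from any distribution on these compact sets, with $J=\mathbb Ej_i$. Pointwise convergence follows from the strong law and (4).

For the last inequality in (C3), Chernoff's bound gives $P\{I_n(\theta)<nJ(\theta)/2\}\le e^{-cnJ(\theta)}$. For large $C$, this is at most $n^{-2}$ at each of the $O(\ln n)$ integers $\theta$ where $nJ(\theta)\ge C\ln n$. The Borel-Cantelli lemma gives the inequality at all integers for large $n$, and (4) extends it to all $\theta$.

*Condition (C4).* For a finite normal mixture, $g^{(k)}/g$ is at each point a weighted average of finitely many fixed polynomials. The derivatives of $\ln g$ are polynomials in these ratios.

## Appendix 2: Proof of Lemma 2

We expand the posterior in the manner of Johnson (1970) and then average over the responses. The function being averaged is smooth, so the discreteness of the responses causes no difficulty (cf. Götze & Hipp, 1978). We give the argument in full because we need uniformity on $R_n$.

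Choose $m$ with $(m+1)\delta>16$. Let $\eta$ stand for $n\epsilon^{m+1}\lambda^C$, where $C$ may increase from line to line. By (6), $\eta=O(n^{-7})$ and $e^{C\lambda-c\lambda^2}=O(\eta)$. All expectations are taken at $\theta\in R_n$. Define

$$
Y_{ik}=\ell_i^{(k)}-\mathbb E\ell_i^{(k)},\qquad W_k=\epsilon\sum_{i\le n}Y_{ik},\qquad\mu_k=\epsilon^2\sum_{i\le n}\mathbb E\ell_i^{(k)}.
$$

By (18), the $\mu_k$ are test averages. Also $\mu_1=0$, $\mu_2=-1$ and $\mathbb EW_1^2=1$.

*Step 1: the posterior.* Let $T(z)$ be the posterior density of $(\tilde\Theta-\theta)/\epsilon$, so that the left side of (8) is $\mathbb ET(z)$. By (7), $T(z)\le e^{C\lambda}$ for $|z|\le\lambda$. Let $\Pi=\int_{|z|>\lambda}T$. Then

$$
T(z)=(1-\Pi)\frac{\Lambda(z)}{\int_{-\lambda}^\lambda\Lambda(y)\,dy},\qquad\Lambda(y)=\frac{g(\theta+\epsilon y)\,p_{\theta+\epsilon y}(\mathbf X)}{g(\theta)\,p_\theta(\mathbf X)}.
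$$

Each $W_k$ has bounded variance and independent summands of size $O(\epsilon)$. Lemma 1, Markov's inequality and Bernstein's inequality show that, outside an event of probability $e^{-c\lambda^2}$, we have $\Pi\le e^{-c\lambda^2}$ and $|W_k|\le\lambda/2$ for all $k\le m+2$.

When these bounds hold, Taylor's formula gives, for $|y|\le\lambda$,

$$
\ln\Lambda(y)=yW_1-\frac{y^2}2+\sum_{r=1}^m\epsilon^ra_r(y)+O(\eta),
$$

$$
a_r(y)=\frac{\gamma^{(r-1)}y^r}{r!}+\frac{W_{r+1}y^{r+1}}{(r+1)!}+\frac{\mu_{r+2}y^{r+2}}{(r+2)!}.
$$

Here the log-likelihood is expanded to order $m+2$, with remainder $O(n(\epsilon\lambda)^{m+3})$ by (18). Since $|a_r|\le\lambda^C$, exponentiation expresses $\Lambda(y)/(\sqrt{2\pi}e^{W_1^2/2})$ as $\phi(y-W_1)$ times a polynomial in $\epsilon$, $y$ and $W=(W_1,\ldots,W_{m+1})$, with relative error $O(\eta)$.

Because $|W_1|\le\lambda/2$, extending the integral of this product to $\mathbb R$ costs $O(\eta)$. The moments of $\phi(y-W_1)$ are polynomials in $W_1$. Dividing the two expansions gives

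$$
T(z)=\phi(z-W_1)\Big\{1+\sum_{r=1}^m\epsilon^rS_r(z,W)\Big\}+O(\eta). \tag{19}
$$

Each $S_r$ is a polynomial whose coefficients are fixed polynomials in the $\mu_k$ and $\gamma^{(k)}$. Like $a_r$, it has the parity of $r$ under $(z,W)\mapsto(-z,-W)$. The first one is

$$
S_1=a_1(z)-\int a_1(y)\phi(y-W_1)\,dy.
$$

On the exceptional event, both $T(z)$ and the main term of (19) are at most $e^{C\lambda}$ in absolute value, since $|W_k|\le Cn$. We may therefore take expectations in (19) with error $O(\eta)$.

*Step 2: averaging.* For $\tau\in\mathbb C^{m+1}$, put $\mathcal K(\tau)=\epsilon^2\sum_i\ln\mathbb Ee^{\tau\cdot Y_i}$. By (18), $|\mathbb Ee^{\tau\cdot Y_i}-1|\le C|\tau|^2j_i$ for $|\tau|\le1$. Hence $\mathcal K$ is analytic and uniformly bounded on a fixed ball around zero. Its Taylor series starts with quadratic terms, and its coefficients are test averages.

We have $\mathbb Ee^{\tau\cdot W}=\exp\{\epsilon^{-2}\mathcal K(\epsilon\tau)\}$. Differentiate this identity according to a fixed multi-index $\alpha$, set $\tau=(\mathrm i\xi,0,\ldots,0)$, and expand in $\epsilon$. For $|\xi|\le\lambda$ this gives

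$$
\mathbb E[W^\alpha e^{\mathrm i\xi W_1}]=e^{-\xi^2/2}\sum_{r=0}^m\epsilon^rG_{\alpha r}(\mathrm i\xi)+O(\eta). \tag{20}
$$

The $G_{\alpha r}$ are polynomials whose coefficients are fixed polynomials in test averages. They have the parity of $|\alpha|+r$, because $\epsilon^{-2}\mathcal K(\epsilon\tau)$ is unchanged when $\epsilon$ and $\tau$ both change sign.

In the expectation of (19), substitute

$$
\phi(z-W_1)=\frac1{2\pi}\int e^{-\xi^2/2+\mathrm i\xi(W_1-z)}\,d\xi
$$

and apply (20). The range $|\xi|>\lambda$ contributes $O(\eta)$. Since $(2\pi)^{-1}\int(\mathrm i\xi)^ke^{-\xi^2-\mathrm i\xi z}d\xi=(-1)^k\omega^{(k)}(z)$, collecting powers of $\epsilon$ gives (8), with the stated coefficients and parity.

*Step 3: the first moment.* The term $\omega H_1$ has two parts. The first comes from the third cumulant of $W_1$. It is a multiple of $\omega'''$ and has first moment zero. The second is the expectation of $\phi(z-W_1)S_1$ when $W$ is replaced by a centered normal vector with the same covariance. Integration by parts gives

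$$
\int z\,\phi(z-W_1)S_1\,dz=\int a_1'(z)\phi(z-W_1)\,dz=\gamma+W_1W_2+\tfrac12\mu_3(W_1^2+1).
$$

Its expectation is $\gamma+\mathbb EW_1W_2+\mu_3$. Differentiating $j_i=-\mathbb E\ell_i''$ gives $j_i'=-\mathbb E\ell_i'''-\mathbb E\ell_i'\ell_i''$, so $\mathbb EW_1W_2+\mu_3=-I_n'/I_n$. □

## References

Arellano, M., & Bonhomme, S. (2009). Robust priors in nonlinear panel data models. *Econometrica*, *77*, 489–536.

Barron, A. R. (1985). The strong ergodic theorem for densities: Generalized Shannon-McMillan-Breiman theorem. *Annals of Probability*, *13*, 1292–1303.

Berdysheva, E. E., & Jetter, K. (2010). Multivariate Bernstein-Durrmeyer operators with arbitrary weight functions. *Journal of Approximation Theory*, *162*, 576–598.

Beyhum, J., Dhaene, G., Pakel, C., & Weidner, M. (2026). *Approximate operator inversion for average effects in nonlinear panel models*. arXiv:2605.05037.

Bobkov, S. G. (2024). *Fisher-type information involving higher order derivatives*. arXiv:2412.10200.

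Chang, H., & Stout, W. (1993). The asymptotic posterior normality of the latent trait in an IRT model. *Psychometrika*, *58*, 37–52.

Cui, C., & Xu, G. (2026). *Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions*. arXiv:2609.16653.

Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur [0, 1] par des polynômes de Bernstein modifiés. *Journal of Approximation Theory*, *31*, 325–343.

Götze, F., & Hipp, C. (1978). Asymptotic expansions in the central limit theorem under moment conditions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, *42*, 67–87.

Hajłasz, P. (1996). Sobolev spaces on an arbitrary metric space. *Potential Analysis*, *5*, 403–415.

Jochmans, K., & Weidner, M. (2019). *Inference on a distribution from noisy draws*. arXiv:1803.04991.

Johnson, R. A. (1970). Asymptotic expansions associated with posterior distributions. *Annals of Mathematical Statistics*, *41*, 851–864.

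Lions, P.-L., & Villani, C. (1995). Régularité optimale de racines carrées. *Comptes Rendus de l'Académie des Sciences, Série I*, *321*, 1537–1541.

Marsman, M., Maris, G., Bechger, T., & Glas, C. (2016). What can we learn from plausible values? *Psychometrika*, *81*, 274–289.

Mislevy, R. (1991). Randomization-based inference about latent variables from complex samples. *Psychometrika*, *56*, 177–196.

Schofield, L., Junker, B., Taylor, L., & Black, D. (2015). Predictive inference using latent variables with covariates. *Psychometrika*, *80*, 727–747.

Stein, E. M. (1970). *Singular integrals and differentiability properties of functions*. Princeton: Princeton University Press.
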